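\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Spillover Regressions in the Presence of Dependent Treatments,\\ with a Counterexample to Pemantle's\\ Negative Association Conjectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatments are dependent, a regression on the number or fraction of treated neighbors can have the wrong sign, even after controlling for expected exposure. We characterize the designs under which this cannot happen, allowing arbitrary spillovers from direct neighbors. The population coefficient is a convex average of spillover effects, on every network and whichever other treatments are controlled for, if and only if one condition holds: given those controls, treating one unit lowers the expected number treated in any group of other units by at most one. It is thus enough to check one neighbor at a time. We show that such a check is not enough for nonlinear exposure measures. The example yields a Rayleigh measure that is not negatively associated, which disproves two conjectures of Pemantle (2000).
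\end{abstract}

\section{Introduction}
Let $G$ be an undirected network without self-links on units $1,\dots,N$. Unit $i$ has neighbor set $N_i$, degree $\gamma_i=|N_i|$, binary treatment $D_i$ and outcome $Y_i$. We call the joint law of $D=(D_1,\dots,D_N)$ the \emph{design}. Spillovers are commonly measured by the coefficient $\beta$ in
\begin{equation}\label{reg}
Y_i=\beta X_i+\text{controls}+u_i,\qquad X_i\equiv\sum_{j\in N_i}w_{ij}D_j,\qquad w_{ij}>0 .
\end{equation}
Following \citet{kim2024}, we call this the $T$-regression when $w_{ij}=1$, so that $X_i$ is the number $T_i$ of treated neighbors. We call it the $\bar D$-regression when $w_{ij}=1/\gamma_i$.

\citet{kim2024} shows that both coefficients are convex averages of spillover effects once degree and isolated nodes are handled correctly. Mishandling isolated nodes can produce a \emph{sign reversal}, that is, a positive coefficient although every spillover is negative. These results assume independent assignment with a common probability, exchangeable neighbors, and spillovers that are linear in $T_i$. Experiments, however, are often stratified, paired, clustered or subject to a budget, and some neighbors matter more than others.\footnote{Dependent assignment is also chosen deliberately to make spillover estimates more precise; see \citet{borusyak2026}.} We therefore ask: \emph{under which designs are spillover regressions free of sign reversal, whatever the shape of the spillovers from neighbors?}

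Our first result is a necessary and sufficient condition. Suppose that the regression controls for the expected value of $X_i$ given own treatment, and possibly given the treatments of some non-neighbors. Then $\beta$ is a convex average of spillover effects, on all networks and for all such controls, exactly when \emph{one treatment displaces at most one other in conditional expectation} (Theorem~\ref{thm2}). The reason is a correlation inequality (Theorem~\ref{thm1}). If $X_i$ is nonnegatively correlated with each neighbor's treatment, whichever other neighbors' treatments are held fixed, then it is nonnegatively correlated with every nondecreasing function of them. The treatments may be positively dependent, negatively dependent, or neither.

Our second result is that this passage from single treatments to monotone functions fails when the regressor is nonlinear (Theorem~\ref{thm3}). The failure settles a question in probability. A law on $\{0,1\}^n$ is \emph{Rayleigh} if any two coordinates are nonpositively correlated however the odds of the individual coordinates are reweighted. It is \emph{negatively associated} if nondecreasing functions of disjoint sets of coordinates are nonpositively correlated \citep{joagdev1983}. \citet{pemantle2000} conjectured that the first property implies the second, and made a parallel conjecture with conditioning in place of reweighting. To our knowledge both have remained open. Theorem~\ref{thm4} shows that both are false.\footnote{We use the formulation in \citet{kahn2010}. The conjectures hold when the sum of the coordinates is fixed \citep{feder1992}, for exchangeable laws \citep{pemantle2000}, for strongly Rayleigh laws \citep{borcea2009}, and for laws exchangeable in all but one coordinate \citep{kahn2010}. The counterexamples in the last two papers concern other conjectures, mainly on log-concavity.}

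It is known that a dependent design can distort comparisons under interference \citep{savje2021} and that estimands based on a misspecified exposure depend on the design \citep{savje2024}. The closest work is \citet{leung2024}, who exhibits sign reversals for exposure contrasts and gives sufficient conditions against them, including independent and positively dependent assignment. For two classes of designs, the sufficiency half of Theorem~\ref{thm2} follows from classical inequalities. These are designs with full support and nonnegative conditional corre-lations \citep{fkg1971}, and designs with a fixed number treated \citep{feder1992}. Our proof uses the induction of \citet{feder1992}, and closes it with a step similar in spirit to the trickle-down argument of \citet{oppenheim2018}.

Section 2 shows how a design can reverse the sign. Section 3 gives the characterization, Section 4 the counterexamples, and Section 5 some closing comments. The proofs are in the appendix.

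\section{Sign reversal in the spillover regression}\label{sec2}
Treat the network and the potential outcomes as fixed. Give each unit a \emph{control set} $C_i$ that contains $i$ and none of its neighbors. The leading case is $C_i=\{i\}$. A larger set might include household members, or contacts in a second network. The controls in \eqref{reg} are any unit-specific functions of $D_{C_i}$, such as $1$, $D_i$ and $\gamma_i$, and they always include the expected exposure
\[
e_i\equiv\E(X_i\mid D_{C_i}),
\]
as in \citet{borusyak2023}. The population coefficients minimize $\sum_i\E(u_i^2)$. Since $X_i-e_i$ is orthogonal to every control, partialling out gives
\begin{equation}\label{beta}
\beta=\frac1V\sum_i\E\{\Cov(Y_i,X_i\mid D_{C_i})\},\qquad V\equiv\sum_i\E\{\Var(X_i\mid D_{C_i})\}.
\end{equation}
Isolated nodes have $X_i=e_i=0$ and drop out. Under independent assignment with probability $p$, we have $e_i=p\gamma_i$ for the count and $e_i=p1\{\gamma_i>0\}$ for the fraction. Then \eqref{beta} is the coefficient of the $T$-regression or of the subsample $\bar D$-regression in \citet{kim2024}.

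The omitted variable bias found by Kim is thus absent from \eqref{beta}. The sign can still be wrong. In the two examples below, $D_i$ is an independent coin flip, $C_i=\{i\}$, and we compute the slope for unit $i$ alone.

First, let a fair coin decide which of two villages is treated. Unit $i$ has a neighbor $j$ in one village and neighbors $k,l$ in the other, so $T_i=2-D_j$. If $Y_i=-3D_j-D_k-D_l$, then $Y_i=T_i-4$. Every spillover is negative and the slope is $+1$. The cause is that treating $j$ displaces two other treatments.

Second, let $i$ have six neighbors who form three couples. With probability $1/2$, one randomly chosen couple is treated. Otherwise, one randomly chosen member of each couple is treated. By symmetry $\Cov(D_j,T_i)=\Var(T_i)/6>0$ for each neighbor, so additive spillovers receive equal weights. But the nonincreasing outcome $Y_i=-1\{\text{some couple is fully treated}\}$ equals $T_i-3$, and the slope is again $+1$. Here the displacement appears only after conditioning. Given that the partner of $j$ is treated, treating $j$ lowers $T_i$ from three to two.

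\section{When are spillover coefficients weighted averages?}
Write $Y_i(d)$ for the potential outcome under $d\in\{0,1\}^N$. The spillover effect of $j$ on $i$ at $d$ is
\[
\Delta_jY_i(d)\equiv Y_i(d_j=1,d_{-j})-Y_i(d_j=0,d_{-j}).
\]

\begin{assumption}[Neighborhood Spillovers]\label{a1}
$Y_i(d)$ depends only on the treatments of the units in $N_i\cup C_i$.
\end{assumption}

\begin{assumption}[Known Design]\label{a2}
$D$ is drawn from a known law on $\{0,1\}^N$, the controls are as in Section~\ref{sec2}, and $V>0$.
\end{assumption}

Neighbors need not be exchangeable. Their treatments may interact with each other and with own treatment, and outcomes may depend on network position in any way.

\begin{theorem}[One Neighbor at a Time]\label{thm1}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that
\begin{equation}\label{check}
\Cov(D_j,X_i\mid\mathcal E)\ge0
\end{equation}
for every $i$, every $j\in N_i$, and every event $\mathcal E$ of positive probability that fixes the treatments of $C_i$ and of a possibly empty subset of $N_i$. Then
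\begin{equation}\label{avg}
\beta=\sum_i\sum_{j\in N_i}\sum_d\omega_{ij}(d)\,\frac{\Delta_jY_i(d)}{w_{ij}},
\end{equation}
where the weights $\omega_{ij}(d)$ are nonnegative, sum to one, and do not depend on the potential outcomes. Unit $i$ receives total weight $\E\{\Var(X_i\mid D_{C_i})\}/V$.
\end{theorem}

Under independent assignment with a common probability, the total weight of unit $i$ is proportional to $\gamma_i$ in the $T$-regression and to $1/\gamma_i$ in the $\bar D$-regression. These are the weights in \citet{kim2024}. The proof gives a recursion for computing $\omega_{ij}(d)$.

For the count and the fraction, condition \eqref{check} can be expressed without reference to the network. Take a nonempty set $C$, a value $c$ with $\Pr(D_C=c)>0$, and a unit $j\notin C$ whose treatment is still random given $D_C=c$. For $k\notin C\cup\{j\}$, put\footnote{Up to sign, these are the pairwise influences of \citet{anari2020}.}
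\[
\delta_{jk}(c)\equiv\Pr(D_k=1\mid D_j=0,D_C=c)-\Pr(D_k=1\mid D_j=1,D_C=c).
\]
For an integer $\Gamma\ge1$, define the \emph{displacement} of the design as
\[
\kappa_\Gamma\equiv\max\sum_{k\in S}\delta_{jk}(c).
\]
The maximum is over all such $(C,c,j)$ and all sets $S$ of at most $\Gamma-1$ units outside $C\cup\{j\}$. We set $\kappa_\Gamma=0$ if there is no such $(C,c,j)$.

\begin{theorem}[Designs without Sign Reversal]\label{thm2}
Fix a design, an integer $\Gamma\ge1$, and either the $T$- or the $\bar D$-regression. Consider all networks with degrees at most $\Gamma$, all control sets, and all potential outcomes for which Assumptions \ref{a1} and \ref{a2} hold. The following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa_\Gamma\le1$.
\item[(ii)] The coefficient $\beta$ always has the representation \eqref{avg}, with nonnegative weights that sum to one and do not depend on the potential outcomes.
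\item[(iii)] It never happens that $\beta>0$ while $\Delta_jY_i(d)<0$ for all $i$, $j\in N_i$ and $d$.
\end{enumerate}
\end{theorem}

The two examples of Section~\ref{sec2} therefore display the only mechanism there is. Under Assumption~\ref{a1}, any sign reversal, however nonlinear the outcome, can be traced to one treatment that conditionally displaces more than one other. Since $\kappa_2\le1$ for every design, a reversal also requires a node of degree at least three.

The necessity of (i) uses the freedom to choose the control sets. If own treatment is the only treatment ever controlled for, then (i) is still sufficient, but we do not claim that it is necessary.

A design is \emph{strongly Rayleigh} if the polynomial $\E\prod_jx_j^{D_j}$ has no zero at which all $x_j$ have positive imaginary part \citep{borcea2009}.

\begin{corollary}[Common Designs]\label{cor1}\
\begin{enumerate}
\item[(a)] Divide the units into villages and the villages into strata. Each village independently draws a real random variable. In each stratum, the number treated is a nondecreasing function of the village's draw, and the treated units are chosen uniformly, independently across strata. Then $\kappa_N\le1$.
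\item[(b)] If the total number treated is fixed, then $\kappa_N\le1$ if and only if all $\delta_{jk}(c)$ are nonnegative.
\item[(c)] Every strongly Rayleigh design has $\kappa_N\le1$.
\end{enumerate}
\end{corollary}

Part (a) covers independent assignment with unequal probabilities, complete and stratified randomization, and matched pairs of individuals. It also covers cluster and saturation designs with independent draws across clusters. By part (b), a design with a fixed total fails as soon as two treatments are positively correlated given some others. This happens when clusters of a common size of at least two are matched in two or more pairs. Thus pairing and clustering are each safe alone, but their combination is not.

\section{Counterexample demonstrations}
Theorem~\ref{thm1} suggests two extensions. One might hope that condition \eqref{check} also suffices for a nonlinear exposure measure. In view of Corollary~\ref{cor1}, one might also hope that negatively correlated treatments always admit some linear exposure with the right sign. We show that both fail, even under stronger hypotheses.

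Let $P$ be a law with full support for $Z\in\{0,1\}^n$. For $h\in(0,\infty)^n$, let
\[
P_h(z)\propto P(z)\prod_jh_j^{z_j},
\]
and write $\E_h$ and $\Cov_h$ for moments under $P_h$. The law $P$ is Rayleigh if $\Cov_h(Z_j,Z_l)\le0$ for all $h$ and $j\ne l$. Conditioning on some coordinates is a limit of such reweightings, so a weak inequality that holds for all $h$ also holds under all conditionings.

\begin{theorem}[Failure for Nonlinear Exposures]\label{thm3}
There are an integer $n$, a law $P$ with full support on $\{0,1\}^n$, and nondecreasing functions $f:\{0,1\}^n\to\{0,1\}$ and $H:\{0,1\}^n\to\mathbb R$ such that:
\begin{enumerate}
\item[(a)] $P$ is Rayleigh, and the odds ratios of all pairs $(Z_j,Z_l)$ under all $P_h$ are bounded by a constant less than one;
\item[(b)] $\Cov_h(H,Z_j)\ge0$ for all $h$ and $j$;
\item[(c)] under $P$, $\Cov(f,H)<0$, and $\Cov(f,Z_j)<0$ for every $j$.
\end{enumerate}
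\end{theorem}

Read $Z$ as the treatments of a unit's neighbors and $f$ as its outcome. The exposure $H$ passes the check \eqref{check} and still gives the wrong sign. So does every linear exposure with positive weights. \citet{kahn2010} say that a law has the \emph{Feder--Mihail property} if each increasing event is nonnegatively correlated with some coordinate, and consider it as a route to Pemantle's conjectures. Parts (a) and (c) show that a Rayleigh law need not have this property. Adding one coordinate refutes the conjectures themselves.

\begin{theorem}[Rayleigh Does Not Imply Negative Association]\label{thm4}
There are an integer $n$, a Rayleigh law with full support for $(Z_0,Z_1,\dots,Z_n)\in\{0,1\}^{n+1}$, and a nondecreasing $f:\{0,1\}^n\to\{0,1\}$ such that
\[
\Cov\{Z_0,f(Z_1,\dots,Z_n)\}>0 .
\]
In particular, nonpositive pairwise correlation under all reweightings and all conditionings does not imply negative association.
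\end{theorem}

This has two consequences for spillover studies. First, read $Z_0$ as own treatment. One would expect positive spillovers to bias the comparison of treated and untreated units downward when treatments are negatively correlated. Here the bias is upward.

Second, let a unit have a single neighbor, with treatment $1-Z_0$, and let $Z_1,\dots,Z_n$ be the treatments of non-neighbors. Then $T_i$ is nonnegatively correlated with each of these treatments under every conditioning, yet it is negatively correlated with the outcome $f$. So Assumption~\ref{a1} cannot be removed from Theorem~\ref{thm1} by imposing \eqref{check} on all units.

\paragraph{The design} The $n=3r$ coordinates are grouped in $r$ triples, and $k_b$ is the number treated in triple $b$. Each treatment costs one, and completing a triple costs a further $K$. The number treated and the total cost are
\[
T=\sum_bk_b,\qquad Q=\sum_bF(k_b),\qquad F(k)\equiv k+K1\{k=3\}.
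\]
For an increasing convex penalty $\varphi$ and a function $g$, both chosen in the appendix, we take
\begin{equation}\label{design}
P(z)\propto2^{-T}\exp\{-r\varphi(Q/r)\},\qquad H=g(T/r,Q/r),\qquad f=1\{k_b=3\text{ for some }b\}.
\end{equation}

\paragraph{The mechanism} Informally, conditioning on $f=0$ frees part of the budget, which is spent on more treatments. How strongly $T$ responds depends on the variance of $k_b$. Reweighting individual odds can rule out a complete triple only by shutting off one of its members, and this caps the variance at $1/2$. Conditioning on $k_b\le2$ leaves it near $90/169$, which exceeds $1/2$. The function $H$ is built to detect that gap. The proof takes first $K$ and then $r$ very large, and the covariances in Theorem~\ref{thm3}(c) are very small. The example establishes existence and says nothing about typical magnitudes.

\section{Concluding remarks}
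When spillovers come from direct neighbors and expected exposure is controlled for, one number decides whether the $T$- and $\bar D$-regressions are convex averages on all networks and for all control sets. That number is the displacement of the design. If it is at most one, then exchangeability and linearity of the spillovers are not needed. Linearity of the \emph{regressor} does matter, since the corresponding check can fail for a nonlinear exposure. The same failure separates the Rayleigh property from negative association.

Like those of \citet{kim2024}, our results concern population coefficients. We have not studied standard errors or mismeasured networks. We also do not know the smallest $n$ for which Theorem~\ref{thm4} holds.

\begin{thebibliography}{}

\bibitem[Anari et al.(2020)]{anari2020}
Anari, N., Liu, K., \& Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. \textit{Proceedings of the 61st IEEE Symposium on Foundations of Computer Science}, 1319--1330.

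\bibitem[Borcea et al.(2009)]{borcea2009}
Borcea, J., Br\"and\'en, P., \& Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. \textit{Journal of the American Mathematical Society}, 22(2), 521--567.

\bibitem[Borusyak and Hull(2023)]{borusyak2023}
Borusyak, K., \& Hull, P. (2023). Nonrandom exposure to exogenous shocks. \textit{Econometrica}, 91, 2155--2185.

\bibitem[Borusyak et al.(2026)]{borusyak2026}
Borusyak, K., Hull, P., \& Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.

\bibitem[Ellis and Newman(1978)]{ellis1978}
Ellis, R. S., \& Newman, C. M. (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 44, 117--139.

\bibitem[Feder and Mihail(1992)]{feder1992}
Feder, T., \& Mihail, M. (1992). Balanced matroids. \textit{Proceedings of the 24th ACM Symposium on Theory of Computing}, 26--38.

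\bibitem[Fortuin et al.(1971)]{fkg1971}
Fortuin, C. M., Kasteleyn, P. W., \& Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. \textit{Communications in Mathematical Physics}, 22, 89--103.

\bibitem[Joag-Dev and Proschan(1983)]{joagdev1983}
Joag-Dev, K., \& Proschan, F. (1983). Negative association of random variables with applications. \textit{Annals of Statistics}, 11(1), 286--295.

\bibitem[Kahn and Neiman(2010)]{kahn2010}
Kahn, J., \& Neiman, M. (2010). Negative correlation and log-concavity. \textit{Random Structures \& Algorithms}, 37(3), 367--388.

\bibitem[Kim(2024)]{kim2024}
Kim, B. (2024). Estimating spillover effects in the presence of isolated nodes. arXiv:2412.05919.

\bibitem[Leung(2024)]{leung2024}
Leung, M. P. (2024). Identifying treatment and spillover effects using exposure contrasts. arXiv:2403.08183.

\bibitem[Oppenheim(2018)]{oppenheim2018}
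Oppenheim, I. (2018). Local spectral expansion approach to high dimensional expanders, Part I: Descent of spectral gaps. \textit{Discrete \& Computational Geometry}, 59, 293--330.

\bibitem[Pemantle(2000)]{pemantle2000}
Pemantle, R. (2000). Towards a theory of negative dependence. \textit{Journal of Mathematical Physics}, 41(3), 1371--1390.

\bibitem[S\"avje(2024)]{savje2024}
S\"avje, F. (2024). Causal inference with misspecified exposure mappings: separating definitions and assumptions. \textit{Biometrika}, 111(1), 1--15.

\bibitem[S\"avje et al.(2021)]{savje2021}
S\"avje, F., Aronow, P. M., \& Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. \textit{Annals of Statistics}, 49(2), 673--701.

\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof for Theorem~\ref{thm1}}
Call a linear functional of $f:\{0,1\}^n\to\mathbb R$ \emph{positive} if it has the form $\sum_{j,z}a_j(z)\Delta_jf(z)$ with all $a_j(z)\ge0$. Nonnegative combinations of positive functionals are positive.

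\begin{lemma}\label{lem1}
Let $Z$ have any law on $\{0,1\}^n$, and let $X=\sum_jw_jZ_j$ with all $w_j>0$. Suppose that $\Cov(Z_j,X\mid\mathcal E)\ge0$ for every $j$ and every event $\mathcal E$ of positive probability that fixes a possibly empty set of coordinates. Then $f\mapsto\Cov\{f(Z),X\mid\mathcal E\}$ is positive for every such $\mathcal E$.
\end{lemma}

\begin{proof}
Let $J$ be the set of coordinates that are not constant given $\mathcal E$. We use induction on $|J|$. If $J$ is empty, the functional is zero. Otherwise, take all moments conditional on $\mathcal E$, and put $W=\sum_{j\in J}w_j$. For $j\in J$, define
\[
b_j=\E(X\mid Z_j=1)-\E(X\mid Z_j=0),\qquad R_j(f)=\E\{\Cov(f,X\mid Z_j)\}.
\]
The hypothesis gives $b_j\ge0$. The range of $X$ has length at most $W$, so $b_j\le W$. Each $R_j$ is positive by induction. Since $\E(X\mid Z_j)$ equals $b_jZ_j$ plus a constant, the law of total covariance gives
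\begin{equation}\label{total}
\Cov(f,X)=R_j(f)+b_j\Cov(f,Z_j).
\end{equation}

If some $b_j=0$, then $\Cov(f,X)=R_j(f)$ and we are done.

If some $b_j=W$, then all coordinates in $J$ equal $Z_j$ almost surely. So $Z$ takes two values $z^0\le z^1$, and $\Cov(f,X)$ is a positive multiple of $f(z^1)-f(z^0)$. This is a sum of increments $\Delta_lf$ along a path from $z^0$ to $z^1$.

In the remaining case, $0<b_j<W$ for all $j\in J$, so $\theta\equiv\sum_{j\in J}w_j/b_j>1$. Multiply \eqref{total} by $w_j/b_j$ and sum over $J$. Because $\sum_{j\in J}w_j\Cov(f,Z_j)=\Cov(f,X)$, we obtain
\[
(\theta-1)\Cov(f,X)=\sum_{j\in J}\frac{w_j}{b_j}R_j(f).
\]
The right side is positive, which completes the induction.
\end{proof}

For each non-isolated $i$ and each value $c$ of $D_{C_i}$ with positive probability, apply Lemma~\ref{lem1} to the law of $D_{N_i}$ given $D_{C_i}=c$. By Assumption~\ref{a1},
\[
\Cov(Y_i,X_i\mid D_{C_i}=c)=\sum_{j\in N_i}\sum_za_{ij}(z,c)\,\Delta_jY_i(z,c),
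\]
where the $a_{ij}(z,c)\ge0$ do not depend on $Y_i$. Replacing $Y_i$ by $X_i$ gives $\sum_{j,z}w_{ij}a_{ij}(z,c)=\Var(X_i\mid D_{C_i}=c)$.

Set $\omega_{ij}(d)=\Pr(D_{C_i}=c)\,w_{ij}a_{ij}(z,c)/V$ when $d$ equals $z$ on $N_i$, $c$ on $C_i$ and zero elsewhere. Set all other weights to zero. The theorem follows from \eqref{beta}. \qed

\subsection{Proof for Theorem~\ref{thm2}}
For $(C,c,j,S)$ as in the definition of $\kappa_\Gamma$,
\begin{equation}\label{disp}
\Cov\Big(D_j,\;D_j+\sum_{k\in S}D_k\;\Big|\;D_C=c\Big)=\Var(D_j\mid D_C=c)\Big\{1-\sum_{k\in S}\delta_{jk}(c)\Big\}.
\end{equation}

Assume (i). An event $\mathcal E$ in Theorem~\ref{thm1} has the form $\{D_C=c\}$ with $i\in C$. If $D_j$ is constant given $\mathcal E$, then \eqref{check} is trivial. Otherwise it follows from \eqref{disp} with $S=N_i\setminus(C\cup\{j\})$, since $X_i$ is a positive multiple of $T_i$. So (i) implies (ii). Clearly (ii) implies (iii).

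If (i) fails, choose $(C,c,j,S)$ for which \eqref{disp} is negative, and pick $i\in C$. Link $i$ to each unit of $S\cup\{j\}$ and add no other links. All degrees are at most $\Gamma$. Let $C_i=C$ and $C_l=\{l\}$ for $l\ne i$. Then $V>0$, because $X_i$ is not constant given $D_C=c$. For $\varepsilon>0$, take
\[
Y_i=-D_j1\{D_C=c\}-\varepsilon X_i,\qquad Y_l=-\varepsilon X_l\quad(l\ne i).
\]
All spillovers from neighbors are strictly negative. By \eqref{beta},
\[
\beta=-\Pr(D_C=c)\,\Cov(D_j,X_i\mid D_C=c)/V-\varepsilon,
\]
which is positive for small $\varepsilon$. So (iii) fails. \qed

\subsection{Proof for Corollary~\ref{cor1}}
(a) Condition on $D_C=c$. Villages remain independent, and the units of a stratum outside $C$ remain exchangeable. Given also the village draws, strata are independent, and the treatment probability of each unit outside $C$ is nondecreasing in its village's draw. Two nondecreasing functions of one real variable are nonnegatively correlated. Hence units in different strata are nonnegatively correlated given $D_C=c$.

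Let $S'$ be the part of $S\cup\{j\}$ in the stratum of $j$. By exchangeability, its contribution to the left side of \eqref{disp} is $\Var(\sum_{k\in S'}D_k\mid D_C=c)/|S'|\ge0$. So \eqref{disp} is nonnegative.

(b) With a fixed total, $\sum_{k\notin C\cup\{j\}}\delta_{jk}(c)=1$. All partial sums are at most one exactly when no term is negative.

(c) A strongly Rayleigh law on $\{0,1\}^N$ is a marginal of a strongly Rayleigh law on $\{0,1\}^{2N}$ with a fixed total, and every strongly Rayleigh law is Rayleigh \citep[Section 4]{borcea2009}. In the larger law the $\delta_{jk}(c)$ are therefore nonnegative and sum to one. \qed

\subsection{Proof for Theorem~\ref{thm3}}
We first fix $K$, $\varphi$ and $g$ in \eqref{design}. We then show that (a)--(c) hold for all large $r$.

\subsection*{Choice of $K$, $\varphi$ and $g$}
Let $\pi_\lambda$ be the law on $\{0,1,2,3\}$ with weights proportional to $\binom3k2^{-k}e^{-\lambda F(k)}$. Let $\bar n(\lambda)$ be its mean conditional on $k\le2$. This does not depend on $K$, and $-\bar n'(\lambda)$ is the corresponding conditional variance. At $\lambda=0$ the conditional law is $(4,6,3)/13$, so $-\bar n'(0)=90/169>1/2$. Define
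\begin{gather*}
\lambda_0=\frac{3\log K}{2K},\qquad \nu_0=\sum_kk\,\pi_{\lambda_0}(k),\qquad m_0=\pi_{\lambda_0}(3),\qquad s_0=\nu_0+Km_0,\\
\lambda_1=\frac1K,\qquad \nu_1=s_1=\bar n(\lambda_1),\\
A_0(\lambda)=\tfrac12+4e^{-K(\lambda_0-\lambda)/3}+3K^{-1/2}.
\end{gather*}
Note that $m_0\le e^{-K\lambda_0}=K^{-3/2}$. As $K\to\infty$, we have $K^{3/2}m_0\to1/26$ and $\nu_0=\bar n(\lambda_0)+O(K^{-3/2})$. Therefore
\begin{align*}
\nu_1-\nu_0&=\{90/169+o(1)\}\lambda_0,\\
s_0-s_1&=\{1/26+o(1)\}K^{-1/2},\\
\int_{\lambda_1}^{\lambda_0}A_0&\le(\tfrac12+3K^{-1/2})\lambda_0+12/K=\{1/2+o(1)\}\lambda_0 .
\end{align*}
Fix $K$ so large that $\lambda_1<\lambda_0$, $s_1<s_0$ and $\int_{\lambda_1}^{\lambda_0}A_0<\nu_1-\nu_0$. In particular, $\nu_1>\nu_0$.

Let $\varphi(s)=c_1e^{c_2s}$, with $c_1,c_2>0$ chosen so that $\varphi'(s_0)=\lambda_0$ and $\varphi'(s_1)=\lambda_1$. Choose a continuous function $A$ on $\mathbb R$ with
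\[
A\ge A_0\ \text{on }(-\infty,\lambda_0],\qquad A\ge3+3K\ \text{on }[\lambda_0,\infty),\qquad\int_{\lambda_1}^{\lambda_0}A<\nu_1-\nu_0 .
\]
This is possible because, to the left of $\lambda_0$, $A$ need differ from $A_0$ only on an arbitrarily short interval. Put
\[
\psi(\lambda)=\nu_0+\int_\lambda^{\lambda_0}A,\qquad g(\nu,s)=\big[\max\{\nu-\psi(\varphi'(s)),0\}\big]^2+\eta\,\varphi'(s).
\]
Since $\psi(\lambda_0)=\nu_0$ and $\psi(\lambda_1)<\nu_1$, we can fix $\eta>0$ so small that
\begin{equation}\label{gap}
g(\nu_1,s_1)>g(\nu_0,s_0).
\end{equation}
The function $g$ is continuously differentiable, and its partial derivatives satisfy
\begin{equation}\label{gder}
g_\nu\ge0,\qquad g_s=\varphi''(s)\{A(\varphi'(s))\,g_\nu+\eta\}.
\end{equation}
From now on only $r$ varies.

\subsection*{A uniform approximation}
The next lemma uses exponential tilting and the central limit theorem, a standard approach to mean-field models (compare \citealp{ellis1978}). We need it uniformly over the laws of the triples.

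Let $r-2\le r'\le r$, and let $k_1,\dots,k_{r'}$ be independent with arbitrary laws on $\{0,1,2,3\}$. Put $T'=\sum_bk_b$ and $Q'=\sum_bF(k_b)$. For $y\in[0,3]$ and $x\in[0,2K+6]$, let
\[
U=(U_1,U_2)=\Big(\frac{T'+y}r,\frac{Q'+x}r\Big).
\]
Write $\langle\cdot\rangle$ for expectation after reweighting by $\exp\{-r\varphi(U_2)\}$. Write $\E^\lambda$ for expectation after reweighting by $e^{-\lambda Q'}$, under which the $k_b$ remain independent. The mean $\E^\lambda Q'/r$ is continuous and nonincreasing in $\lambda$, and lies in $[0,K+3]$. So the equation $\lambda=\varphi'(\E^\lambda Q'/r)$ has a unique solution, which is positive. At this solution, define
\[
\nu=\frac{\E^\lambda T'}r,\qquad s=\frac{\E^\lambda Q'}r,\qquad a=\frac{\Cov^\lambda(T',Q')}r,\qquad v=\frac{\Var^\lambda(Q')}r .
\]

\begin{lemma}\label{lem2}
As $r\to\infty$, the following hold uniformly in $r'$, $x$, $y$ and the laws of the $k_b$. For each continuous $u:\mathbb R^2\to\mathbb R$, $\langle u(U)\rangle=u(\nu,s)+o(1)$. For each continuously differentiable $u$,
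\[
r\,\frac{\partial}{\partial x}\langle u(U)\rangle=\frac{u_s(\nu,s)-a\,\varphi''(s)\,u_\nu(\nu,s)}{1+v\,\varphi''(s)}+o(1).
\]
\end{lemma}

\begin{proof}
Put $\xi=r^{-1/2}(T'-r\nu,\,Q'-rs)$. It suffices to consider sequences along which $(\nu,s)$ and the covariance matrix of $\xi$ under $\E^\lambda$ converge, since these quantities are bounded. We use the same letters for their limits. Under $\E^\lambda$, the vector $\xi$ is a sum of independent centered terms of size $O(r^{-1/2})$. It has bounded fourth moments and converges in law to a centered, possibly degenerate, Gaussian vector.

Since $\lambda=\varphi'(s)$, the density of $\langle\cdot\rangle$ relative to $\E^\lambda$ is proportional to
\[
\exp\big[-r\{\varphi(U_2)-\varphi(s)-\varphi'(s)(U_2-s)\}\big].
\]
By convexity this factor lies in $(0,1]$. It converges to $\exp\{-\varphi''(s)\xi_2^2/2\}$ uniformly for bounded $\xi$, so its mean has a positive limit. Hence, under $\langle\cdot\rangle$, the vector $\xi$ still has bounded fourth moments and converges to the Gaussian law reweighted by this limiting factor. That law is centered, with
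\[
\Cov(\xi_1,\xi_2)=\frac a{1+v\varphi''(s)},\qquad\Var(\xi_2)=\frac v{1+v\varphi''(s)} .
\]
As $U$ stays in a fixed compact set, the first claim follows.

For the second claim, differentiation gives
\[
r\,\frac\partial{\partial x}\langle u(U)\rangle=\langle u_s(U)\rangle-r\,\Cov\{u(U),\varphi'(U_2)\},
\]
with the covariance taken under $\langle\cdot\rangle$. The variable $\sqrt r\{u(U)-u(\nu,s)\}$ is bounded by a constant times $1+|\xi|$, and its difference from $u_\nu\xi_1+u_s\xi_2$ tends to zero in probability. The same holds with $\varphi'(U_2)$ in place of $u(U)$. The fourth moment bound makes the products uniformly integrable, so
\[
r\,\Cov\{u(U),\varphi'(U_2)\}\to\varphi''(s)\,\frac{a\,u_\nu+v\,u_s}{1+v\varphi''(s)} .
\]
Subtracting this from $u_s$ gives the formula.
\end{proof}

Since $s\in[0,K+3]$ and $v\le(K+3)^2$, there is a constant $c_0>0$ such that
\begin{equation}\label{c0}
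\frac{\varphi''(s)}{1+v\varphi''(s)}\ge c_0 .
\end{equation}

\subsection*{Part (a)}
The law $P_h$ is a product of Bernoulli laws with odds $h_j/2$, reweighted by $\exp\{-r\varphi(Q/r)\}$. For $j\ne l$ and $\alpha,\alpha'\in\{0,1\}$, let $M_{\alpha\alpha'}$ be the mean of this weight under the product law with $Z_j=\alpha$ and $Z_l=\alpha'$ held fixed. The odds ratio of $(Z_j,Z_l)$ under $P_h$ is $M_{00}M_{11}/(M_{01}M_{10})$. It is a continuous function of the other $n-2$ success probabilities on the closed cube $[0,1]^{n-2}$. By compactness, it suffices to show that $\det M<0$ everywhere on that cube.

Let $Q'$ be the cost of the triples that contain neither $j$ nor $l$. With expectation under the product law, put
\[
B(x)=-\log\E\exp\{-r\varphi((Q'+x)/r)\}.
\]
Then $B'(x)=\langle\varphi'(U_2)\rangle>0$. Lemma~\ref{lem2} with $u(\nu,s)=\varphi'(s)$, together with \eqref{c0}, gives $rB''(x)\ge c_0-o(1)$. So for all large $r$, whatever the success probabilities, $B$ is increasing and strictly convex on $[0,2K+6]$.

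Suppose first that $j$ and $l$ lie in one triple, whose third member has success probability $p$. Put $q_k=e^{-B(F(k))}$. Since $F$ takes the values $0,1,2,3+K$, the sequence $B(F(k))$ is strictly convex, so $q_{k+1}/q_k$ is strictly decreasing. We have $M_{\alpha\alpha'}=(1-p)q_{\alpha+\alpha'}+pq_{\alpha+\alpha'+1}$, and therefore
\[
-\det M=(1-p)^2(q_1^2-q_0q_2)+p(1-p)(q_1q_2-q_0q_3)+p^2(q_2^2-q_1q_3)>0 .
\]

Suppose next that $j$ and $l$ lie in different triples. Let $R$ be the $2\times4$ matrix whose row $\alpha$ is the law, under the product measure, of the count in the triple of $j$ when $Z_j=\alpha$. Define $\tilde R$ likewise for $l$. A sum of two independent Bernoulli variables has a log-concave law without internal zeros, and the second row of $R$ is the first shifted by one. So all $2\times2$ minors of $R$ are nonnegative. At least one is positive, since the rows are distinct probability vectors. The same holds for $\tilde R$.

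Now $M=RL\tilde R^\top$, where $L_{kk'}=\exp\{-B(F(k)+F(k'))\}$. All $2\times2$ minors of $L$ are negative, because $B$ is strictly convex and $F$ is strictly increasing. The Cauchy--Binet formula gives $\det M<0$.

\subsection*{Part (b)}
Fix $h$ and $j$. Apply the setting of Lemma~\ref{lem2} to the $r-1$ triples that do not contain $j$, with their product laws, and put $\Phi(y,x)=\langle g(U)\rangle$. If the triple of $j$ is fixed at any configuration with count $k$, the conditional mean of $H$ under $P_h$ is $\Phi(k,F(k))$. By \eqref{gder}, $\Phi$ is nondecreasing in $y$. By Lemma~\ref{lem2}, \eqref{gder} and $\lambda=\varphi'(s)$,
\begin{equation}\label{Phix}
r\,\frac{\partial\Phi}{\partial x}=\frac{\varphi''(s)}{1+v\varphi''(s)}\Big[\{A(\lambda)-a\}\,g_\nu(\nu,s)+\eta\Big]+o(1).
\end{equation}
We claim that $a\le A(\lambda)$ whenever $g_\nu(\nu,s)>0$.

Under $\E^\lambda$, triple $b$ has the law of three independent Bernoulli variables, say with probabilities $p_1,p_2,p_3$, reweighted by the factor $\rho=e^{-K\lambda}<1$ on the event $k_b=3$. Put $t=p_1p_2p_3$. The probability of $k_b=3$ after reweighting is
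\[
m_b=\frac{\rho t}{1-t+\rho t}\ge\rho t .
\]
Before reweighting, the variance of $k_b$ is at most $\frac14+\frac14+\min(p_1,p_2,p_3)\le\frac12+t^{1/3}$. The reweighting density is at most $1/(1-t)$. So for $t\le1/8$,
\[
\Var^\lambda(k_b)\le\frac{1/2+t^{1/3}}{1-t}\le\frac12+4t^{1/3}.
\]
The last bound also holds for $t>1/8$, since a variance on $\{0,1,2,3\}$ is at most $9/4$. Moreover,
\[
\Cov^\lambda\{k_b,F(k_b)\}\le\Var^\lambda(k_b)+3Km_b .
\]
Put $m=\sum_bm_b/r=(s-\nu)/K$. Summing over the triples and using the concavity of the cube root, we obtain the two bounds
\begin{equation}\label{abound}
a\le\frac94+3K,\qquad a\le\frac12+4(m/\rho)^{1/3}+3Km .
\end{equation}

If $\lambda\ge\lambda_0$, the first bound gives $a\le A(\lambda)$. Suppose instead that $\lambda<\lambda_0$ and $g_\nu(\nu,s)>0$. Then $s<s_0$ and $\nu>\psi(\lambda)\ge\nu_0$, so $m<m_0\le e^{-K\lambda_0}=K^{-3/2}$. The second bound in \eqref{abound} gives $a\le A_0(\lambda)\le A(\lambda)$. This proves the claim.

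By \eqref{c0}, the right side of \eqref{Phix} is at least $c_0\eta-o(1)$. So for all large $r$, whatever $h$ is, $\Phi(k,F(k))$ is increasing in $k$. Under $P_h$, the law of the count in the triple of $j$, given $Z_j=\alpha$, is proportional to $R_{\alpha k}q_k$. Here $R$ is as in part (a), and $q_k=e^{-B(F(k))}$ is formed from the other $r-1$ triples. Because the minors of $R$ are nonnegative, the law for $\alpha=1$ dominates the law for $\alpha=0$ in likelihood ratio order. Hence $\E_h(H\mid Z_j=1)\ge\E_h(H\mid Z_j=0)$, which is (b).

The function $H$ is nondecreasing by \eqref{gder}, and $f$ is nondecreasing by definition.

\subsection*{Part (c)}
Apply the first claim of Lemma~\ref{lem2} with $r'=r$ and $x=y=0$. If each $k_b$ has weights proportional to $\binom3k2^{-k}$, then $\langle\cdot\rangle$ is expectation under $P$. Since $\varphi'(s_0)=\lambda_0$, the centering equation is solved by $\lambda_0$, and $(\nu,s)=(\nu_0,s_0)$.

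If these weights are restricted to $k\le2$, then $\langle\cdot\rangle$ is expectation under $P$ given $f=0$. Since $\varphi'(s_1)=\lambda_1$, the solution is now $\lambda_1$, and $(\nu,s)=(\nu_1,s_1)$. Thus
\[
\E(H\mid f=0)-\E(H)\to g(\nu_1,s_1)-g(\nu_0,s_0),\qquad\frac{\E(T\mid f=0)-\E(T)}r\to\nu_1-\nu_0 .
\]
Both limits are positive, the first by \eqref{gap}. For any variable $W$,
\[
\Cov(f,W)=-P(f=0)\{\E(W\mid f=0)-\E(W)\}.
\]
So $\Cov(f,H)<0$ and $\Cov(f,T)<0$ for large $r$. Both $P$ and $f$ are invariant under permutations of the triples and within triples. Hence $\Cov(f,Z_j)=\Cov(f,T)/n<0$ for every $j$. \qed

\subsection{Proof for Theorem~\ref{thm4}}
Take $P$, $f$ and $H$ from Theorem~\ref{thm3}, and rescale $H$ so that $|H|\le1$. Draw $Z=(Z_1,\dots,Z_n)$ from $P$. For $\varepsilon\in(0,1)$, let
\[
\Pr(Z_0=1\mid Z)=\{1-\varepsilon H(Z)\}/2 .
\]
The joint law has full support, and $\Cov(Z_0,f)=-\varepsilon\Cov(H,f)/2>0$. It remains to show that it is Rayleigh for small $\varepsilon$. Reweight it by any $(h_0,h)$.

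The odds ratio of $(Z_0,Z_j)$ does not depend on $h_0$, so neither does the sign of their covariance. At $h_0=1$ the law of $Z$ is $P_h$, and the covariance is $-\varepsilon\Cov_h(H,Z_j)/2\le0$ by Theorem~\ref{thm3}(b).

For general $h_0$, the law of $Z$ is $P_h$ reweighted by
\[
1+\varepsilon\,\frac{1-h_0}{1+h_0}\,H(Z)\in[1-\varepsilon,1+\varepsilon].
\]
This multiplies the odds ratio of any pair $(Z_j,Z_l)$ with $j,l\ge1$ by at most $\{(1+\varepsilon)/(1-\varepsilon)\}^2$. By Theorem~\ref{thm3}(a), a single $\varepsilon>0$ keeps all these odds ratios below one, for every $(h_0,h)$. \qed

\end{document}
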